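\documentclass[a4paper, 11pt]{article}

\title{Contest success functions with headstarts and unobserved efforts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle
\begin{abstract}
This paper determines which lottery contest success functions a sponsor can create when she observes noisy performances instead of efforts. Performances are independent and atomless, and come from a common technology under which rewarding the best performer gives an unbiased lottery. Impact functions are continuous, strictly increasing, and unbounded. There are at least four contestants, or three under a condition weaker than monotone likelihood ratios. We show that the technology must be the best-shot model. A lottery is then implemented by a rule that never punishes performance if and only if every impact function is a Bernstein function of the unbiased one. Hence the sponsor has exactly three instruments: headstarts, multiplicative biases, and random coarse grading. The rule is unique, and it must randomize unless only multiplicative biases are used. We also characterize the common technologies satisfying no advantageous reallocation. With unequal technologies, the best-shot form remains necessary for a lottery in all sub-contests if three contestants are alike, but not in general.
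\end{abstract}

\newpage

\section{Introduction}
In a contest, agents spend resources to compete for a prize, and a sponsor picks the winner. The sponsor seldom sees what was spent. A funding agency reads proposals, an employer compares sales, and a university looks at test scores. If she wants to favor someone, she can only change the way these performances are treated.

A contest success function (CSF) leaves performances out and goes directly from efforts to winning probabilities. The usual choice is the lottery form $p_i^N(x)=f_i(x_i)/\sum_{j\in N}f_j(x_j)$, where $f_i$ is the impact function of contestant $i$. Work on favoritism and affirmative action lets the sponsor choose these functions or their parameters \citep{dasgupta1998, franke2018, fu2020, chowdhury2023}. Extending \cite{skaperdas1996} and \cite{clark1998}, \cite{yu2025} axiomatizes the leading specification $f_i(x_i)=b_i+a_ix_i^r$, with headstarts $b_i$, biases $a_i$, and discrimination parameter $r$.

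One motivation for that axiomatization is an objection of \cite{kirkegaard2023}. The unbiased lottery is justified by stochastic performance, in a model where effort is hidden, while the biased lottery treats effort as something the sponsor can adjust. Axioms on winning probabilities cannot tell whether such an adjustment is available to her. This takes answers to two questions. Which performance technologies can lie behind the unbiased lottery? And which biased lotteries can be created from them?

This paper answers both questions for independent and atomless performances from a common technology, and for continuous, strictly increasing, and unbounded impact functions. We need at least four contestants, or three and a condition weaker than monotone likelihood ratios. No functional form is imposed on the technology. Suppose that rewarding the best performer gives the unbiased lottery with impact function $f$. The main theorem shows that the distribution function of performance must be $H^{f(x_i)}$ for a fixed $H$, which is the best-shot model. It then shows that a lottery can be implemented by a rule that never punishes performance if and only if
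\begin{equation*}
    f_i(x_i)=b_i+a_if(x_i)+\int_{(0,\infty)}\big(1-e^{-tf(x_i)}\big)\,\Pi_i(dt)
\end{equation*}
for some $a_i,b_i\geq0$ and measures $\Pi_i$. This is the L\'evy--Khintchine formula. Its three terms are a headstart, a multiplicative bias, and a random coarsening of grades, of which a lower $r$ is one example. The implementing rule is unique, and it is deterministic only when the first and third terms are absent. So headstarts are feasible, but the sponsor can create them only by randomizing.

Two extensions follow. First, we replace the lottery form by the weaker axiom of no advantageous reallocation. It holds if and only if performance is the better of a best-shot draw and a draw that does not depend on effort. This derives, without Luce's choice axiom, a division of the prize between effort and luck of the kind by which \cite{yu2025} interprets headstarts. Second, we let technologies differ across contestants and require the lottery form in all sub-contests. The best-shot form is still necessary if three contestants are alike. As a result, bonus points that treat three contestants equally never produce $b_i+x_i^r$ with unequal $b_i$, whatever the common technology. Some likeness is needed: without it, every lottery CSF also has a foundation outside the best-shot model.

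That the best-shot model generates a lottery is well known \citep{fullerton1999, baye2003, fu2012}. The classic converses assume identically distributed noise that enters additively \citep{mcfadden1974, yellott1977} or multiplicatively \citep{jia2008}. With a general technology, a converse is easy if the family of distributions is statistically complete. We assume neither additivity nor completeness, and our counterexample shows that the converse can then fail. \cite{azrieli2024} also allow general technologies, but they characterize cutoff contests with a continuum of agents.

For affine transformations of $f$, we claim no novelty for sufficiency. To our knowledge, the idea of producing headstarts in the best-shot model from auxiliary random scores belongs to Kirkegaard's work on microfounded contest design. Our general rule uses the passage of a subordinator over an exponential level, a standard device in probability \citep[e.g.][]{mai2009}. The contribution here is that there is no other technology, no other instrument, and no other rule.

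Section \ref{sec:main} presents the model and the main theorem. Section \ref{sec:more} turns to particular specifications with headstarts. Section \ref{sec:general} allows unequal technologies, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\section{Characterization}\label{sec:main}
One prize is allocated among contestants $N=\{1,\dots,n\}$, where $n\geq3$. Contestant $i$ exerts effort $x_i>0$, and values at zero effort are understood as limits. A CSF gives the winning probability $p_i^M(x^M)$ of each $i$ in each sub-contest $M\subseteq N$ with $|M|\geq2$. Until Section \ref{sec:general}, only the full contest $M=N$ is used.

\subsection{Lottery CSFs}
\begin{definition}
    An impact function is a continuous, strictly increasing, and unbounded function from $(0,\infty)$ to $(0,\infty)$. The lottery CSF with impact functions $(f_j)_{j\in N}$ is
    \begin{equation}
        p_i^M(x^M)=\frac{f_i(x_i)}{\sum_{j\in M}f_j(x_j)}. \label{eq:lottery}
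    \end{equation}
\end{definition}

The ratio form expresses strict monotonicity and Luce's choice axiom \citep[Lemma 1]{yu2025}. Unboundedness means that enough effort makes winning almost certain. The headstart of contestant $i$ is $f_i(0)$.

\subsection{Performances and award rules}
\begin{definition}
    A technology is a family $(F_x)_{x>0}$ of continuous distribution functions on $\R$. Given the efforts, performances $q_1,\dots,q_n$ are independent, and $q_i$ has distribution $F_{x_i}$.
\end{definition}

The unbiased tournament rewards the best performance. Its CSF is
\begin{equation}
    p_i^N(x)=\int\prod_{j\neq i}F_{x_j}\,dF_{x_i}. \label{eq:fair}
\end{equation}
When there are only three contestants, we use one restriction on the technology.

\medskip
\noindent\textbf{Conditional dominance (CD)}: For all efforts $x<w$ and all performances $q<q'$,
\begin{equation*}
    F_w(q)F_x(q')\leq F_x(q)F_w(q').
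\end{equation*}

CD says that more effort improves performance stochastically, conditional on performance being below any given level. It follows from the monotone likelihood ratio property.

The sponsor need not reward the best performance. An \emph{award rule} is a measurable map $P$ from performance vectors to probability distributions on $N$.\footnote{A rule need only be defined on $Q^N$, where $Q$ is a set of performances with probability one at every effort. Rules that agree almost surely at every effort vector are identified.} It \emph{implements} the CSF $p_i^N(x)=\E_x[P_i(q)]$. It is \emph{deterministic} if all $P_i(q)$ lie in $\{0,1\}$ almost surely. A rule may depend on identities in any way, and it need not be based on individual scores.

\medskip
\noindent\textbf{Performance monotonicity (PM)}: For all $i\in N$, $P_i(q)$ is nondecreasing in $q_i$.
\medskip

PM says that no contestant gains from hiding or destroying output.

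\subsection{Three instruments}\label{sec:instruments}
A \emph{Bernstein function} is a function on $(0,\infty)$ of the form
\begin{equation}
    \phi(\lambda)=b+a\lambda+\int_{(0,\infty)}(1-e^{-t\lambda})\,\Pi(dt), \label{eq:bernstein}
\end{equation}
where $a,b\geq0$ and $\Pi$ is a measure with $\int\min\{1,t\}\,\Pi(dt)<\infty$. We use three facts from \citet[Chapters 3 and 5]{schilling2012}.
\begin{enumerate}[label=(B\arabic*)]
    \item A Bernstein function is analytic and determines its triple $(b,a,\Pi)$.
    \item A finite pointwise limit of Bernstein functions on $(0,\infty)$ is a Bernstein function.
    \item For each Bernstein function $\phi$, there is a nondecreasing and right-continuous random process $\sigma$ with values in $[0,\infty]$ and $\sigma(0)=0$, called a killed subordinator, such that $\E[e^{-\lambda\sigma(s)}]=e^{-s\phi(\lambda)}$ for all $\lambda,s>0$.
\end{enumerate}

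Given a continuous distribution function $H$ and nonzero Bernstein functions $\phi_i$, the \emph{falling-bar rule} is defined as follows. Measure the distance of a performance from the top by $t_i=-\log H(q_i)$. Draw processes $\sigma_i$ as in (B3), independently of each other and of the performances. Call contestant $i$ at time
\begin{equation*}
    \tau_i=\inf\{s:\sigma_i(s)>t_i\}.
\end{equation*}
The first contestant to be called wins, and ties go to the lowest index.

Thus each contestant faces a personal bar that starts at the top and falls in three ways. It slides down at speed $a_i$, which is a bias. It drops to the bottom at rate $b_i$, which is a wild card that ignores performance. Finally, it makes jumps whose sizes arrive with intensity $\Pi_i$. Performances skipped in one jump are treated equally, so the jumps are random grade bands.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
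    Let $n\geq4$, or let $n=3$ and CD hold. Suppose that the unbiased tournament has the CSF $p_i^N(x)=f(x_i)/\sum_{j\in N}f(x_j)$ for an impact function $f$.
    \begin{enumerate}[label=(\alph*)]
        \item There is a continuous distribution function $H$ such that $F_x=H^{f(x)}$ for all $x>0$.
        \item The lottery CSF with impact functions $(f_i)_{i\in N}$ is implemented by an award rule satisfying PM if and only if for all $i\in N$,
        \begin{equation}
            f_i(x_i)=\phi_i(f(x_i)) \label{eq:main}
        \end{equation}
        for some Bernstein function $\phi_i$.
        \item In that case, the falling-bar rule is the only award rule that implements it. This rule is deterministic if and only if $b_i=0$ and $\Pi_i=0$ for all $i\in N$.
    \end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The difficult part is (a). The probability of beating rivals who exert $y$ and $z$ is an inner product of $F_y$ and $F_z$. With effort measured in units of impact, it depends only on $y+z$. This gives an isometry that sends each power $u^y$ to $F_y$. Winning probabilities at very large efforts force the isometry to send functions with separated supports to functions with disjoint supports. It follows that the product $F_yF_z$ itself depends only on $y+z$, which leads to the best-shot form. The distances $t_i$ are then exponential. Under PM, the probability of losing is the Laplace transform of a positive measure, and letting the rivals' efforts grow gives (b). Part (c) follows from the uniqueness of Laplace transforms.
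\end{proof}

The full proof is in Appendix \ref{apx:main}. By (b), every feasible impact function is an analytic and concave transformation of $f$. Concavity, which design problems usually assume, is here a consequence of hidden effort. It is not sufficient: a kinked transformation is infeasible. If $f(0)=0$, then $f_i(0)=b_i$, so a contestant's headstart is exactly the rate of the wild card.

\section{More specifications with headstarts}\label{sec:more}

\subsection{Tullock CSFs with headstarts}
Theorem 1 of \cite{yu2025} adds relative homogeneity of counterfactual deviation to the standard axioms, and obtains
\begin{equation}
    p_i^N(x)=\frac{b_i+a_ix_i^r}{\sum_{j\in N}(b_j+a_jx_j^r)},\qquad r>0,\ a_j>0,\ b_j\geq0. \label{eq:yu}
\end{equation}
We can now say which members of this family survive when effort is hidden.

\begin{corollary}\label{cor:tullock}
    Under the assumptions of Theorem \ref{thm:main} with $f(x)=x^{r_0}$, the CSF (\ref{eq:yu}) is implemented by some award rule if and only if $r\leq r_0$. The rule is then unique and satisfies PM. It is deterministic if and only if $r=r_0$ and $b_i=0$ for all $i\in N$.
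\end{corollary}

See Appendix \ref{apx:cor} for the proof. When $r=r_0$ and $B\equiv\sum_jb_j>0$, the rule has a closed form. Let $V=\max_jH(q_j)^{1/a_j}$ be the best biased score. The first wild card arrives at rate $B$, so
\begin{equation*}
    P_i(q)=V^B\,\mathbf{1}\{H(q_i)^{1/a_i}=V\}+(1-V^B)\frac{b_i}{B}.
\end{equation*}
The leader wins if the leading score passes a random standard. Otherwise the prize is drawn in proportion to the headstarts. By uniqueness, every procedure that implements this CSF has these award probabilities.

Theorem \ref{thm:main} also separates two ways of writing a headstart. If $r_0<1$ and $b_i>0$, then $(b_i+x_i)^{r_0}$ is strictly convex in $x_i^{r_0}$. So under PM the sponsor can add a constant to impact, but she cannot add one to effort.

\subsection{No advantageous reallocation}
The next axiom comes from surplus sharing \citep{moulin1987}.

\medskip
\noindent\textbf{No advantageous reallocation (NAR)}: For all distinct $i,j,k\in N$, the probability $p_k^N(x)$ is unchanged when $x_i$ and $x_j$ are replaced by positive efforts with the same sum.
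\medskip

Together with strict monotonicity and Luce's choice axiom, NAR gives $f_i(x_i)=b_i+x_i$ \citep[Theorem 3]{yu2025}. In a tournament it has strong consequences by itself. Write $\bar x=\sum_{j\in N}x_j$.

\begin{theorem}\label{thm:nar}
    Let $n\geq4$, or let $n=3$ and CD hold. The unbiased tournament satisfies NAR if and only if for all $x>0$,
    \begin{equation}
        F_x=G\,H^x, \label{eq:GH}
    \end{equation}
    for some distribution functions $G$ and $H$ on $[-\infty,\infty)$. The CSFs obtained in this way are exactly
    \begin{equation}
        p_i^N(x)=\big[1-L(\bar x)\big]\frac{x_i}{\bar x}+L(\bar x)\frac1n, \label{eq:twolevel}
    \end{equation}
    where $L(s)=\E[U^s]$ for some random variable $U$ with values in $[0,1]$.
\end{theorem}

See Appendix \ref{apx:nar} for the proof. In (\ref{eq:GH}), performance is the better of two independent draws. One comes from effort, and the other is pure luck. The weight $L(\bar x)$ is the probability that a luck draw wins. Equal headstarts $b$ correspond to $G=H^b$ and $L(s)=nb/(nb+s)$. That NAR makes shares affine in own effort at a given total is familiar \citep{moulin1987, ju2007}. Theorem \ref{thm:nar} identifies the technology and the weights $L$ that can occur.

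\section{A generalized model allowing unequal technologies}\label{sec:general}
We now drop the unbiased benchmark. Each contestant $i$ has a technology $(F_{i,x})_{x>0}$ for an independent score, which may already include the sponsor's treatment. The highest score wins in every sub-contest:
\begin{equation}
    p_i^M(x^M)=\int\prod_{j\in M\setminus\{i\}}F_{j,x_j}\,dF_{i,x_i}. \label{eq:general}
\end{equation}
Contestants are \emph{alike} if their technologies coincide.

\begin{theorem}\label{thm:alike}
    Suppose that three contestants are alike. Let $n\geq4$, or let $n=3$ and CD hold. Then (\ref{eq:general}) equals the lottery CSF (\ref{eq:lottery}) in all sub-contests if and only if for all $i\in N$ and $x>0$,
    \begin{equation}
        F_{i,x}=H^{f_i(x)}, \label{eq:bestshot}
    \end{equation}
    for some continuous distribution function $H$.
\end{theorem}

See Appendix \ref{apx:alike} for the proof. In practice, a headstart often means bonus points added to performance. The theorem limits what such a policy can produce.

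\begin{corollary}\label{cor:bonus}
    Let $n\geq4$, and let performances come from any common technology. Suppose that the sponsor ranks the scores $s_i(q_i)$, where the $s_i$ are increasing bijections of $\R$ and three of them coincide. If the result is a lottery CSF in all sub-contests, then all impact functions are proportional. In particular, $f_i(x_i)=b_i+x_i^r$ with unequal $b_i$ cannot arise.
\end{corollary}

\begin{proof}
Theorem \ref{thm:alike} gives $F_x(q)=H(s_i(q))^{f_i(x)}$. Fix $q$ with $F_1(q)=1/2$. Then $H(s_i(q))\in(0,1)$ and $f_i(x)=\log F_x(q)/\log H(s_i(q))$.
\end{proof}

The condition on the $s_i$ holds, for example, for every policy that distinguishes two groups among five or more contestants. Our last result shows that likeness cannot be deleted from Theorem \ref{thm:alike}, however many contestants there are.

\begin{theorem}\label{thm:counter}
    For every $n\geq3$ and every lottery CSF, there are technologies $(F_{i,x})_{x>0}$, each satisfying CD, that generate this CSF in all sub-contests and are not of the form (\ref{eq:bestshot}).
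\end{theorem}

The construction is in Appendix \ref{apx:counter}. It disturbs the best-shot model on one range of scores, and repairs the winning probabilities by infinitely many corrections at higher scores.

\section{Concluding remarks}\label{sec:end}
Under the assumptions of Theorem \ref{thm:main}, a modeler who justifies the unbiased lottery by stochastic performance has chosen the best-shot model. This choice settles which biased lotteries are available under PM, and how each must be run. Headstarts are among them, but they require the sponsor to disregard performance with positive probability.

Some cases remain open. We do not know whether CD can be dropped when $n=3$, or whether two alike contestants are enough for Theorem \ref{thm:alike}. Bounded impact functions and correlated performances are not covered. With $n=2$, the best-shot form is not necessary: exponential performances with mean $x_i$ give $x_1/(x_1+x_2)$ \citep{hirshleifer1992}.

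\newpage
\appendix
\section{Proofs}
We begin with two lemmata. We then prove Theorem \ref{thm:nar}, on which the main theorem rests.

\subsection{Two lemmata}
The first lemma is a version of the classical theorem of bounded moments. The proof is Phragm\'en's argument.

\begin{lemma}\label{lem:moments}
    Let $\mu$ be a finite signed measure on $(0,1]$, and let $c\in(0,1)$. If $|\int u^k\,d\mu|\leq Ckc^k$ for some $C$ and all large integers $k$, then $\mu$ vanishes on $(c,1]$.
\end{lemma}

\begin{proof}
Take $d\in(c,1)$ with $\mu(\{d\})=0$. For large $k$,
\begin{equation*}
    \left|\int\big(1-e^{-(u/d)^k}\big)\,d\mu\right|
    \leq\sum_{l\geq1}\frac{d^{-kl}}{l!}\left|\int u^{kl}\,d\mu\right|
    \leq eCk\,(c/d)^k.
\end{equation*}
As $k\to\infty$, the left side tends to $|\mu((d,1])|$ and the right side to zero. Such $d$ are dense in $(c,1)$, which gives the claim.
\end{proof}

The second lemma turns an identity between integrals into an identity between integrands. Its use of disjoint supports is in the spirit of \cite{lamperti1958}.

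\begin{lemma}\label{lem:key}
    Let $Y\subseteq[0,\infty)$ contain all large integers. Let $m$ and $\nu$ be finite measures on $\R$ and $(0,1]$, and let $\Phi_y:\R\to[0,1]$ be measurable for each $y\in Y$. Suppose that
    \begin{enumerate}[label=(\roman*)]
        \item $\int\Phi_y\Phi_z\,dm=\int u^{y+z}\,d\nu$ for all $y,z\in Y$;
        \item there is $C>0$ such that for all integers $k\geq C$ in $Y$ and all finite collections $c_l\in\R$, $y_l\in Y$,
        \begin{equation*}
            \int\Big(\sum_lc_l\Phi_{y_l}\Big)^2\Phi_k\,dm\leq Ck\int\Big(\sum_lc_lu^{y_l}\Big)^2u^{k-C}\,d\nu.
        \end{equation*}
    \end{enumerate}
    Then $\Phi_y\Phi_z=\Phi_{y'}\Phi_{z'}$ $m$-almost everywhere, for all $y,z,y',z'\in Y$ with $y+z=y'+z'$.
\end{lemma}

\begin{proof}
The functions $u^y$, $y\in Y$, span a dense subspace of $L^2(\nu)$. Indeed, if $\varphi$ is orthogonal to $u^k$ for all $k\geq k_0$, then all moments of $\varphi u^{k_0}d\nu$ vanish, so $\varphi=0$. By (i), there is therefore a linear isometry $J:L^2(\nu)\to L^2(m)$ with $Ju^y=\Phi_y$. Let $J^*$ be its adjoint. By continuity, (ii) extends to
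\begin{equation}
    \int(J\varphi)^2\Phi_k\,dm\leq Ck\int\varphi^2u^{k-C}\,d\nu\qquad\text{for all }\varphi\in L^2(\nu). \label{eq:extend}
\end{equation}

Fix $c\in(0,1)$. Let $\varphi\in L^2(\nu)$ vanish on $(c,1]$, and let $\psi\in L^2(\nu)$ vanish on $(0,c]$. For $\varepsilon>0$, put $h=\mathbf{1}\{|J\varphi|>\varepsilon\}\operatorname{sign}(J\psi)$. Since $|h|\leq\varepsilon^{-2}(J\varphi)^2$, inequality (\ref{eq:extend}) gives
\begin{equation*}
    \left|\int u^kJ^*h\,d\nu\right|=\left|\int\Phi_kh\,dm\right|\leq\varepsilon^{-2}\|\varphi\|^2\,Ck\,c^{k-C}
\end{equation*}
for all large $k$. By Lemma \ref{lem:moments}, $J^*h=0$ $\nu$-almost everywhere on $(c,1]$. Hence
\begin{equation*}
    \int_{\{|J\varphi|>\varepsilon\}}|J\psi|\,dm=\int hJ\psi\,dm=\int\psi J^*h\,d\nu=0.
\end{equation*}
As $\varepsilon$ is arbitrary, $J\varphi\cdot J\psi=0$.

Now divide $(0,1]$ into the intervals $I_l=((l-1)/K,l/K]$, and let $e_l=J\mathbf{1}_{I_l}$. We have just shown that $e_le_{l'}=0$ for $l\neq l'$. For the step functions $\varphi_y=\sum_l(l/K)^y\mathbf{1}_{I_l}$, this gives
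\begin{equation*}
    J\varphi_y\cdot J\varphi_z=\sum_l(l/K)^{y+z}e_l^2=J\varphi_{y'}\cdot J\varphi_{z'}.
\end{equation*}
As $K\to\infty$, we have $\varphi_y\to u^y$ in $L^2(\nu)$. So the two outer products converge in $L^1(m)$ to $\Phi_y\Phi_z$ and $\Phi_{y'}\Phi_{z'}$.
\end{proof}

We also record how CD is used. For $x<w$ and $q<q'$, it gives
\begin{equation*}
    F_w(q)[F_x(q')-F_x(q)]\leq F_x(q)[F_w(q')-F_w(q)]\leq F_w(q')-F_w(q).
\end{equation*}
Summing over fine partitions of an interval yields an inequality between measures:
\begin{equation}
    F_w\,dF_x\leq dF_w\qquad\text{for }x<w. \label{eq:cd}
\end{equation}

\subsection{Proof of Theorem \ref{thm:nar}}\label{apx:nar}
(only if) Two positive vectors with the same sum are linked by finitely many pairwise transfers. So under NAR, a contestant with effort $x$ whose rivals exert $s$ in total wins with a probability $\pi(x,s)$.

Step 1: We check condition (i) of Lemma \ref{lem:key}. For $x>0$, let $dm_x=F_x^{n-3}dF_x$ and $\Psi_x(s)=\pi(x,s+(n-3)x)$. By (\ref{eq:fair}),
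\begin{equation*}
    \int F_yF_z\,dm_x=\Psi_x(y+z)\qquad\text{for all }y,z>0.
\end{equation*}
Thus the kernel $\Psi_x(y+z)$ is positive semidefinite. In particular, $\Psi_x$ is midpoint convex. Being bounded, it is continuous. By Widder's theorem, a continuous function $\Psi$ on $(0,\infty)$ for which $\Psi(y+z)$ is positive semidefinite has the form $\Psi(s)=\int_\R e^{-st}\alpha(dt)$ for a positive measure $\alpha$ \citep[Chapter VI, Section 21]{widder1941}. As $\Psi_x$ is bounded, $\alpha$ is finite and carried by $[0,\infty)$. Putting $u=e^{-t}$, we obtain a finite measure $\nu_x$ on $(0,1]$ with
\begin{equation*}
    \Psi_x(s)=\int u^s\,d\nu_x.
\end{equation*}
So (i) holds with $Y=(0,\infty)$, $\Phi_y=F_y$, $m=m_x$, and $\nu=\nu_x$.

Step 2: We check condition (ii). Let $k>x$, $\Phi=\sum_lc_lF_{y_l}$, and $\varphi=\sum_lc_lu^{y_l}$.

Case 1: $n\geq4$. By (\ref{eq:fair}), $\int F_yF_zF_kF_x^{n-4}dF_x=\Psi_x(y+z+k-x)$. Therefore
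\begin{equation*}
    \int\Phi^2F_k\,dm_x\leq\int\Phi^2F_kF_x^{n-4}\,dF_x=\int\varphi^2u^{k-x}\,d\nu_x.
\end{equation*}

Case 2: $n=3$, so that $\Psi_x(s)=\pi(x,s)$. Fix a total effort $S$ and let $h(v)=\pi(v,S-v)$ for $v\in(0,S)$. Then $h(v_1)+h(v_2)+h(v_3)=1$ whenever $v_1+v_2+v_3=S$. Hence $h$ is a bounded solution of Jensen's equation on $(0,S/2)$, and it is affine there. Since $h(v)=1-2h((S-v)/2)$, it is affine on $(0,S)$.

Write $x=\theta k+(1-\theta)x/2$, where $\theta=x/(2k-x)\in(0,1)$. Taking $S=k+s$ gives
\begin{equation*}
    \Psi_x(s+k-x)=\theta\,\Psi_k(s)+(1-\theta)\,\Psi_{x/2}(s+k-x/2).
\end{equation*}
Put $s=y_l+y_{l'}$, multiply by $c_lc_{l'}$, and sum. The last term becomes $(1-\theta)\int\varphi^2u^{k-x/2}d\nu_{x/2}$, which is nonnegative. Together with (\ref{eq:cd}), this gives
\begin{equation*}
    \int\Phi^2F_k\,dF_x\leq\int\Phi^2\,dF_k=\int\varphi^2\,d\nu_k\leq\frac{2k}{x}\int\varphi^2u^{k-x}\,d\nu_x.
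\end{equation*}
In both cases, (ii) holds for any $C>\max\{1,x,2/x\}$.

Step 3: Let $y+z=y'+z'$ and $D=F_yF_z-F_{y'}F_{z'}$. By Lemma \ref{lem:key}, $D=0$ $m_x$-almost everywhere, for every $x$. The measures $m_x$ and $dF_x$ have the same null sets, and $D$ is continuous. So $D$ vanishes on the union of the supports of $F_y,F_z,F_{y'},F_{z'}$. On each interval of the complement, $D$ is constant and thus equal to its value at an endpoint. Hence $D=0$ on $\R$.

Step 4: In particular, $F_y^2=F_zF_{2y-z}$ for $0<z<2y$. If $F_z(q)=0$, then $F_y(q)=0$ for all $y>z/2$, and by repetition for all $y>0$. So all $F_y$ are positive on the same open interval $R=\{F_1>0\}$. For $q\in R$, the function $y\mapsto\log F_y(q)$ solves Jensen's equation and is bounded above. It is therefore affine, and $F_y=GH^y$ on $R$.

The formulas $G=F_1^2/F_2$ and $H=F_2/F_1$ show that $G$ and $H$ are continuous on $R$ and tend to $1$ at $+\infty$. The formulas $G=\lim_{y\to0}F_y$ and $H=\lim_{y\to\infty}F_y^{1/y}$ show that they are nondecreasing. Extend them by their right limits at the lower endpoint of $R$, and by zero below it. This gives (\ref{eq:GH}).

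(if) Under (\ref{eq:GH}), the integrand in (\ref{eq:fair}) is $G^{n-1}H^{\bar x-x_i}$, so NAR holds.

It remains to identify the CSFs. As above, $G$ and $H$ are continuous on $R$, so
\begin{equation*}
    p_i^N(x)=\int_RG^{n-1}H^{\bar x-x_i}\,d(GH^{x_i})=\frac1n\int_RH^{\bar x}\,d(G^n)+\frac{x_i}{\bar x}\int_RG^n\,d(H^{\bar x}).
\end{equation*}
Summing over $i$ shows that the last two integrals add up to one. This is (\ref{eq:twolevel}) with
\begin{equation}
    L(s)=\int_RH^s\,d(G^n). \label{eq:L}
\end{equation}
We have $L(s)=\E[U^s]$, where the law of $U$ is the image of $d(G^n)|_R$ under $H$, with any missing mass placed at zero.

Conversely, take any $U$ with values in $[0,1]$. Fill in the jumps in the graph of its distribution function to get a monotone curve from $(0,0)$ to $(1,1)$. For $q\in[0,2]$, let $(H(q),G(q)^n)$ be the point of the curve whose coordinates add up to $q$, and extend both functions by constants. Then $GH^x$ is a technology satisfying CD. The substitution $v=G^n$ turns (\ref{eq:L}) into the integral of the $s$-th power of the quantile function of $U$, which is $\E[U^s]$. \qed

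\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
Step 1 proves (a). Let $\beta=f(0)$, and relabel effort $x$ as $f(x)-\beta$ for this step. The relabeling is an increasing bijection of $(0,\infty)$, so it preserves CD. The CSF becomes $(\beta+x_i)/(n\beta+\bar x)$, which satisfies NAR. Theorem \ref{thm:nar} gives $F_x=GH^x$. Letting $x_i\to0$ at a fixed total in (\ref{eq:twolevel}) shows that $L(s)=n\beta/(n\beta+s)$.

If $\beta=0$, then (\ref{eq:L}) and $H>0$ on $R$ imply that $G$ is constant on $R$, so $G=1$ there. If $\beta>0$, then (\ref{eq:L}) implies that $d(G^n)|_R$ is a probability measure under which $H$ has the distribution function $u^{n\beta}$. For $q\in R$, monotonicity gives the following inclusions within $R$:
\begin{equation}
    \{H<H(q)\}\subseteq(-\infty,q]\subseteq\{H\leq H(q)\}. \label{eq:sandwich}
\end{equation}
Taking probabilities gives $G(q)^n=H(q)^{n\beta}$. In both cases $G=H^\beta$ on $R$. Returning to the original labels, $F_x^{1/f(x)}$ equals $H$ on $R$ and zero elsewhere. So it is a continuous distribution function that does not depend on $x$, and we call it $H$ from now on.

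It follows that $t_i=-\log H(q_i)$ is exponential with rate $\lambda_i=f(x_i)$, which ranges over $(\beta,\infty)$. Also, $q_i$ is almost surely the $e^{-t_i}$-quantile of $H$. We may therefore write award rules as functions of $t\in(0,\infty)^N$, with
\begin{equation}
    p_i^N=\Big(\prod_{j\in N}\lambda_j\Big)\int P_i(t)\,e^{-\sum_j\lambda_jt_j}\,dt. \label{eq:laplace}
\end{equation}
PM says that $P_i$ is nonincreasing in $t_i$.

Step 2 proves the (only if) part of (b). Fix $i$ and let $\phi=f_i\circ f^{-1}$ on $(\beta,\infty)$. Fix the rivals' efforts and put $c=\sum_{j\neq i}f_j(x_j)$. By PM, the probability that $i$ loses given $t_i=t$ is nondecreasing in $t$. So for almost all $t$ it equals $\mu_c([0,t])$, where $\mu_c$ is a measure on $[0,\infty)$ with total mass $|\mu_c|\leq1$. For $\lambda>\beta$,
\begin{equation*}
    \frac{c}{c+\phi(\lambda)}=\int_0^\infty\lambda e^{-\lambda t}\mu_c([0,t])\,dt=\int e^{-\lambda t}\,\mu_c(dt).
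\end{equation*}
Subtract from one and multiply by $c$:
\begin{equation*}
    \frac{c\,\phi(\lambda)}{c+\phi(\lambda)}=c\,(1-|\mu_c|)+\int(1-e^{-\lambda t})\,c\,\mu_c(dt).
\end{equation*}
The right side defines a Bernstein function on all of $(0,\infty)$. The rivals' impact functions are unbounded, so we can let $c\to\infty$. These Bernstein functions are nonnegative and nondecreasing, and they converge to $\phi$ on $(\beta,\infty)$. By Helly's selection theorem, a subsequence has a finite pointwise limit on $(0,\infty)$. By (B2), the limit is a Bernstein function. It extends $\phi$, which proves (\ref{eq:main}).

Step 3 proves the (if) part of (b). Consider the falling-bar rule. By right-continuity,
\begin{equation*}
    \{\sigma_i(s)<t_i\}\subseteq\{\tau_i>s\}\subseteq\{\sigma_i(s)\leq t_i\}.
\end{equation*}
If $t_i$ is exponential with any rate $\lambda>0$, it follows that
\begin{equation}
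    \Pr(\tau_i>s)=\E[e^{-\lambda\sigma_i(s)}]=e^{-s\phi_i(\lambda)}. \label{eq:tau}
\end{equation}
So at efforts $x$, the $\tau_i$ are independent exponentials with rates $f_i(x_i)$. Contestant $i$ is called first with probability $f_i(x_i)/\sum_jf_j(x_j)$. PM holds because $\tau_i$ is nondecreasing in $t_i$ for every realization of $\sigma_i$.

Step 4 proves uniqueness. By (\ref{eq:laplace}), two award rules with the same CSF have the same Laplace transforms on the open set $(\beta,\infty)^N$. So they agree almost everywhere.

Step 5 completes (c). If $\phi_i(\lambda)=a_i\lambda$ for all $i$, then $\tau_i=t_i/a_i$ and the rule is deterministic. Conversely, suppose that the falling-bar rule is deterministic, and fix $i$. By Fubini's theorem and PM, there are $t_{-i}$ and $k\in[0,\infty]$ such that $P_i(t_i,t_{-i})=\mathbf{1}\{t_i<k\}$ for almost all $t_i$. Hold $t_{-i}$ fixed and let $T=\min_{j\neq i}\tau_j$. Each $\sigma_j$ is right-continuous at zero and tends to infinity, so $0<T<\infty$ almost surely. Also, $T$ is independent of $\sigma_i$.

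Let $t_i$ be exponential with rate $\lambda>0$, and compute the probability that $i$ loses in two ways. By (\ref{eq:tau}),
\begin{equation*}
    e^{-\lambda k}=\E[e^{-T\phi_i(\lambda)}]=\E[e^{-\lambda\sigma_i(T)}].
\end{equation*}
Hence $k<\infty$ and $\sigma_i(T)=k$ almost surely. By independence, there is a fixed $s>0$ with $\sigma_i(s)=k$ almost surely. So $\phi_i(\lambda)=(k/s)\lambda$, and (B1) gives $b_i=0$ and $\Pi_i=0$. \qed

\subsection{Proof of Corollary \ref{cor:tullock}}\label{apx:cor}
Let $\alpha=r/r_0$, so that $f_i=b_i+a_i\lambda_i^\alpha$.

(if) For $\alpha=1$, this is (\ref{eq:bernstein}) with $\Pi=0$. For $\alpha<1$, it is (\ref{eq:bernstein}) with $\Pi\neq0$, because
\begin{equation*}
    \lambda^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-t\lambda})\,t^{-1-\alpha}\,dt.
\end{equation*}
Theorem \ref{thm:main} gives all claims for $r\leq r_0$.

(only if) Let $\alpha>1$, and suppose that some award rule implements (\ref{eq:yu}). By (\ref{eq:laplace}), $p_1^N$ extends holomorphically to the set where all $\lambda_j$ have positive real part. The identity
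\begin{equation*}
    p_1^N\sum_{j\in N}(b_j+a_j\lambda_j^\alpha)=b_1+a_1\lambda_1^\alpha
\end{equation*}
then holds on this whole set. Choose $\theta$ with $\pi/2<\theta<\min\{\pi,\alpha\pi/2\}$. For each $\rho>0$, the set contains a point with $a_1\lambda_1^\alpha=\rho e^{\mathrm{i}\theta}$, $a_2\lambda_2^\alpha=\rho e^{-\mathrm{i}\theta}$, and $\lambda_j=1$ for $j\geq3$. Since $\cos\theta<0$, the sum on the left vanishes for some $\rho$. The right side is not real, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:alike}}\label{apx:alike}
(only if) Let contestants $1,2,3$ be alike. Two of them with equal efforts have equal chances, so they share an impact function $f$. Let $Y=\{0\}\cup(f(0),\infty)$. Put $\Phi_0=1$, and for $y>f(0)$ let $\Phi_y$ be their distribution function at impact $y$.

Take any contestant $j\geq4$, or $j=3$ if $n=3$, and any effort $x$. Let $a=f_j(x)$, $dm=dF_{j,x}$, and $d\nu=au^{a-1}du$. The winning probabilities of $j$ against at most two of the alike contestants give, for all $y,z\in Y$,
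\begin{equation}
    \int\Phi_y\Phi_z\,dm=\frac{a}{a+y+z}=\int u^{y+z}\,d\nu. \label{eq:gram}
\end{equation}
This is condition (i) of Lemma \ref{lem:key}. For (ii), let $\Phi=\sum_lc_l\Phi_{y_l}$ and $\varphi=\sum_lc_lu^{y_l}$, and let $k$ be large. If $n\geq4$, the winning probabilities of $j$ against at most three of the alike contestants give $\int\Phi^2\Phi_k\,dm=\int\varphi^2u^k\,d\nu$. If $n=3$, then (\ref{eq:cd}), and (\ref{eq:gram}) with $k$ in place of $a$, give
\begin{equation*}
    \int\Phi^2\Phi_k\,dm\leq\int\Phi^2\,d\Phi_k=\int_0^1\varphi^2ku^{k-1}\,du=\frac ka\int\varphi^2u^{k-a}\,d\nu.
\end{equation*}

By Lemma \ref{lem:key}, $\Phi_y\Phi_z=\Phi_{y+z}\Phi_0=\Phi_{y+z}$ $m$-almost everywhere. So for $y>f(0)$ and all integers $k\geq1$,
\begin{equation*}
    \int\Phi_y^k\,dm=\int\Phi_{ky}\,dm=\frac{a}{a+ky}.
\end{equation*}
Moments determine a distribution on $[0,1]$, so $\Phi_y^{a/y}$ is uniformly distributed under $m$. It is also nondecreasing. Applying (\ref{eq:sandwich}) with $\Phi_y^{a/y}$ in place of $H$ gives $F_{j,x}=\Phi_y^{a/y}$ everywhere. Thus $F_{j,x}^{1/f_j(x)}=\Phi_y^{1/y}$ for all such $j$, $x$, and $y$. This common function is the required $H$.

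(if) Substitute $u=H(q)$ in (\ref{eq:general}). \qed

\subsection{Proof of Theorem \ref{thm:counter}}\label{apx:counter}
In this proof, $x_j\geq0$ denotes the impact of contestant $j$, and the score is minus a positive random time with survival function $S_j(t,x_j)$. We set $S_j(t,0)=1$, so that $x_j=0$ removes $j$ from the contest. It is enough to obtain
\begin{equation}
    -\int_0^\infty\partial_tS_i(t,x_i)\prod_{j\neq i}S_j(t,x_j)\,dt=\frac{x_i}{\sum_jx_j}\qquad\text{for all }i\text{ and }x\in\R_+^N\setminus\{0\}. \label{eq:target}
\end{equation}
The choice $S_j=e^{-tx_j}$ satisfies (\ref{eq:target}). We modify it on the intervals $I_k=[1/(k+1),1/k]$ for $k\geq k_0$, where $k_0\geq16$ is large. The corrections use resonant oscillations, a technique from nonholonomic control \citep[e.g.][]{liu1997}.

Step 1: Admissible modifications. For a $C^1$ function $\psi$ on $[0,\infty)$, let
\begin{equation*}
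    \|\psi\|_k=\sup_{y\geq0}\,(1+y)\,e^{y/k}\big(|\psi(y)|+|\psi'(y)|\big).
\end{equation*}
This norm is nonincreasing in $k$. A modification on $I_k$ is \emph{admissible} if
\begin{equation*}
    S_j(t,y)=e^{-ty}+u_j(t)\psi_j(y),
\end{equation*}
where $\psi_j(0)=0$, $\|\psi_j\|_k\leq1$, and $u_j$ is smooth, is supported in the interior of $I_k$, and satisfies $|u_j|,|u_j'|\leq1/10$.

For $w=u_j(t)\psi_j(y)e^{ty}$, we then have $|w|,|w_t|,|w_y|\leq1/10$ and $|w_{ty}|\leq1/5$. So
\begin{equation*}
    \partial_t\partial_y\log S_j=-1+\partial_t\partial_y\log(1+w)<0.
\end{equation*}
This gives CD. Since $S_j(t,0)=1$, it also shows that $S_j$ decreases in $t$ for $y>0$. The values at the points $1/k$ are unchanged. Hence any sequence of admissible modifications defines technologies satisfying CD.

Let $\Delta^k(x)\in\R^N$ be the change in the left sides of (\ref{eq:target}) that comes from $I_k$. Call a function $E:\R_+^N\to\R^N$ \emph{balanced} if $\sum_iE_i=0$ and $E_i(x)=0$ whenever $x_i=0$. Each $\Delta^k$ is balanced, because the integrands add up to the derivative of $\prod_jS_j$. We need $\sum_k\Delta^k=0$.

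Step 2: Error terms. For $T\subseteq N$, let $Z_T$ be the space of vectors in $\R^N$ that vanish outside $T$ and sum to zero. For $|T|\geq2$, fix a basis of $Z_T$ whose elements $\gamma$ have the following property: a sum $\sum_{j\in T}\epsilon_j\gamma_j$ with $\epsilon_j\in\{-1,0,1\}$ is zero only if all $\epsilon_j$ are equal. This excludes only finitely many hyperplanes of $Z_T$, so such a basis exists.

Put $D_l=4n\cdot3^{n-l}$. A \emph{$k$-term} is a function
\begin{equation}
    E(x)=\rho\,\gamma\prod_{j\in T}\psi_j(x_j)\prod_{j\notin T}e^{-\theta x_j}, \label{eq:term}
\end{equation}
where $|T|\geq2$, $\gamma$ is in the basis of $Z_T$, $\psi_j(0)=0$, $\|\psi_j\|_k\leq1$, $\theta\in[1/k,1]$, and $|\rho|\leq k^{-D_{|T|}}$. A $k$-term is balanced and uniformly $O(k^{-4n})$. Let $\kappa(k,l)=(k+l)^2+l$ for $l\geq1$. This map is injective, and $4k\leq\kappa(k,l)\leq8k^2l^2$.

We will show that for each $k$-term $E$ with $k\geq k_0$, some admissible modification on $I_k$ gives
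\begin{equation}
    E+\Delta^k=\sum_{l\geq1}E^l,\qquad\text{where each }E^l\text{ is a }\kappa(k,l)\text{-term}. \label{eq:claim}
\end{equation}
Fix a smooth nonzero function $\chi\geq0$ with compact support in $(0,1)$. Constants $C$ and $C_A$ below depend only on $n$, $\chi$, the bases, and the exponent $A$.

Step 3: Expansions. Write $t\in I_k$ as $t=1/k-|I_k|s$ with $s\in[0,1]$, and let $g_m(y)=y^me^{-y/k}/m!$. Then
\begin{equation}
\begin{gathered}
    e^{-ty}=\sum_{m\geq0}s^m|I_k|^mg_m(y),\qquad
    ye^{-ty}=\sum_{m\geq0}s^m|I_k|^m(m+1)g_{m+1}(y),\\
    e^{-\theta y}=g_0(y)+\big[e^{-\theta y}-g_0(y)\big].
\end{gathered}\label{eq:expand}
\end{equation}
From $y^m/m!\leq(2k)^me^{y/(2k)}$, we get $\|g_m\|_{4k}\leq12k(2k)^m$. Since $|I_k|\leq k^{-2}$, the function multiplying $s^m$ in either series has $\|\cdot\|_{4k}$-norm at most $24k^24^{-m}$. The bracket has norm at most $16k$. All these functions vanish at zero, except $g_0$.

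Substituting (\ref{eq:expand}) turns each expression considered below into an absolutely convergent series of products
\begin{equation}
    c\prod_{j\in V}\tilde\psi_j(x_j)\prod_{j\notin V}g_0(x_j),\qquad c\in\R^N,\quad\tilde\psi_j(0)=0,\quad\|\tilde\psi_j\|_{4k}\leq1. \label{eq:product}
\end{equation}
Call $V$ the type of the product, and call the total power of $s$ from which it arises its degree $d$. There are at most $C(1+d)^n$ products of degree at most $d$.

If the sum of the series is balanced, we may assume that $c\in Z_V$ in each product. To see this, let $(Q_jE)(x)=g_0(x_j)E(0,x_{-j})$. The products of type $V$ add up to the image of the whole sum under $\prod_{j\in V}(1-Q_j)\prod_{j\notin V}Q_j$. For a balanced function, this image has values in $Z_V$. So projecting each $c$ orthogonally on $Z_V$ leaves the sum unchanged. The projection removes all types with $|V|\leq1$.

We then split each $c$ along the basis of $Z_V$, which changes sizes and counts by at most a constant factor. Finally, we number the products $l=1,2,\dots$ by increasing degree. The $l$-th product has $2^{-d}\leq C_Al^{-A}$ for every $A$. It is a $\kappa(k,l)$-term, with $\theta=1/k$, as soon as its coefficient is at most
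\begin{equation}
    (8k^2l^2)^{-D_{|V|}}. \label{eq:need}
\end{equation}

Step 4: Proof of (\ref{eq:claim}). Let $E$ be as in (\ref{eq:term}). If $\rho=0$, there is nothing to do. Suppose that $\rho>0$; for $\rho<0$, use $|\rho|$ below and reverse the sign of one $u_j$ with $j\in T$. Leave $S_j$ unchanged for $j\notin T$. For $j\in T$, use the function $\psi_j$ of $E$ and
\begin{equation*}
    u_j(t)=\varepsilon\chi(s)\cos\vartheta_j,\qquad\vartheta_j=k\gamma_js+\frac{\pi}{2|T|},\qquad
    \varepsilon^{|T|}\,k\,2^{1-|T|}\int_0^1\chi^{|T|}\,ds=\rho.
\end{equation*}
Since $\rho\leq k^{-4n}$, we have $\varepsilon\leq Ck^{-4}$ and $|u_j|,|u_j'|\leq C/k$. So the modification is admissible if $k_0$ is large.

Multiply out the integrand of $\Delta_i^k$. Each resulting term contains one sine or cosine of $\vartheta_j$ for every $j$ in a nonempty subset of $T$. By the choice of $\gamma$, such a product can have a component of frequency zero only if the subset is $T$. Since $\sum_{j\in T}\vartheta_j=\pi/2$, this component is $0$ for $\prod_{j\in T}\cos\vartheta_j$, and it is $2^{1-|T|}$ for $\sin\vartheta_i\prod_{j\in T\setminus\{i\}}\cos\vartheta_j$. With $\bar\chi=\chi^{|T|}/\int_0^1\chi^{|T|}ds$, we therefore have
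\begin{equation}
    E+\Delta^k=\rho\,\gamma\prod_{j\in T}\psi_j(x_j)\Bigg[\prod_{j\notin T}e^{-\theta x_j}-\int_0^1\bar\chi(s)\prod_{j\notin T}e^{-tx_j}\,ds\Bigg]+\Omega, \label{eq:residual}
\end{equation}
where $\Omega$ collects the components of nonzero frequency. Expand both parts by (\ref{eq:expand}).

In the first part, the products of type $T$ cancel. The others have types $V\supsetneq T$ and coefficients at most $Ck^{2n-D_{|T|}}2^{-d}$. For these types, $D_{|T|}\geq2D_{|V|}+4n$. So the coefficients satisfy the bound (\ref{eq:need}) for all $l$, if $k_0$ is large.

In $\Omega$, each coefficient is at most $Ck^{2n}4^{-d}$ times a finite sum of absolute values of integrals
\begin{equation*}
    \int_0^1\eta(s)\,s^d\,e^{\mathrm{i}k\omega s}\,ds.
\end{equation*}
Here $\omega\neq0$ comes from a fixed finite set, and $\eta$ from a fixed finite set of smooth functions with compact support in $(0,1)$. Integrating by parts $A$ times bounds such an integral by $C_A(1+d)^Ak^{-A}$. So these coefficients are at most $C_Ak^{2n-A}2^{-d}$. Take $A>2n+2D_2$, and then $k_0$ large. They too satisfy the bound (\ref{eq:need}). As $E+\Delta^k$ is balanced, Step 3 gives (\ref{eq:claim}).

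Step 5: Iteration. On $I_{k_0}$, modify only $S_1$. Use $u_1=\varepsilon\chi(s)$ and an admissible $\psi_1$ that is positive on $(0,\infty)$. The function $\Delta^{k_0}$ is balanced, and its expansion has coefficients at most $C\varepsilon k_0^{2n}2^{-d}$. For small $\varepsilon>0$, it is therefore a sum over $l\geq1$ of $\kappa(k_0,l)$-terms. Assign each of them to its index $\kappa(k_0,l)$.

Now go through $k=k_0+1,k_0+2,\dots$ in order. If no term has been assigned to $k$, leave $I_k$ unchanged. Otherwise, apply (\ref{eq:claim}) to the assigned term, and assign each new term $E^l$ to $\kappa(k,l)>k$. Since $\kappa$ is injective, no index receives two terms. After stage $K$, the sum $\sum_{k\leq K}\Delta^k$ equals the sum of the terms assigned so far to indices above $K$. It is thus bounded by $C\sum_{k>K}k^{-4n}$, which tends to zero. This proves (\ref{eq:target}).

Finally, take $t\in I_{k_0}$ with $u_1(t)>0$. For all positive impacts $y$ and $z$, we have $S_1(t,y)^{1/y}>e^{-t}=S_2(t,z)^{1/z}$. So the technologies are not of the form (\ref{eq:bestshot}). \qed

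\end{document}
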